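\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\TV}{\mathrm{TV}}

\title{\LARGE\bf Quantization-Enabled Privacy for the Entire Run of Decentralized Stochastic Optimization at Near-Optimal Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that optimize over a network can obtain differential privacy from the randomness of a quantizer, without adding noise. Wang and Ba\c{s}ar proved such a $(0,\delta)$ guarantee for a single iteration of a convergent algorithm. We give an algorithm with ternary messages whose entire transcript is $(0,\delta)$-differentially private. It needs neither bounded gradients nor similar local objectives. Consider $m$ agents on a graph of diameter $D$, with $L$-smooth non-convex objectives on $\R^d$, initial gap $\Delta$, and gradient variance $\sigma^2$. Once $L\Delta/\alpha^2\ge\sqrt m$, the algorithm reaches gradient norm $\alpha$ in
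\[
\widetilde O\left(\frac{L\Delta}{\alpha^2}\left[D+\frac{\sigma^2}{m\alpha^2}+\Big(\frac{\sigma\sqrt d}{m\delta\alpha^2}\Big)^{2/3}+\frac{\sqrt d}{m\delta\alpha}\right]\right)
\]
iterations. In dimension $d=\widetilde\Omega(L\Delta/\alpha^2)$ we prove that the last three terms are necessary, up to a logarithm, for every algorithm with the same privacy guarantee, on every graph and with messages of any length. The first term is necessary on graphs such as rings and grids. The last term decreases as $1/m$. We show that when the gradient noise is large enough, its counterpart under pure or concentrated differential privacy decreases only as $1/\sqrt m$. Quantization can therefore be polynomially faster than the standard Laplace and Gaussian mechanisms. We also obtain exact convergence over an infinite horizon, and the optimal leading term for convex objectives.
\end{abstract}

\section{Introduction}

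Sensor networks, robot teams, and collaborative learning systems often have to minimize an average of objectives held by different agents. Decentralized stochastic gradient methods do this with noisy local gradients and messages between neighbors \cite{lian}. The raw data stay with their owners, but they can be reconstructed from shared gradients \cite{zhu}, so the messages need protection.

The usual protection is differential privacy through injected Laplace or Gaussian noise \cite{huang,lowy,fan}, sometimes followed by quantization \cite{chen}. Wang and Ba\c{s}ar \cite{wb} showed that a stochastic ternary quantizer can provide privacy by itself. Their main result \cite[Theorem 3]{wb} states that a quantizer with threshold $r$ gives $(0,1/r)$-differential privacy for gradients in each iteration, while the algorithm still converges. The guarantee does not extend to the whole run (see Remark~\ref{rem:leak}). Their analysis also uses bounded gradients and states that stay below the threshold, and its bound on the squared gradient norm after $T$ iterations is at best of order $T^{-1/4}$.

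Later work has addressed these limitations separately. Xie et al.\ \cite{xie} obtain the rate $O(1/\sqrt{mT})$ for non-convex objectives with a compressor that outputs zero at random. Their $(0,\delta)$ guarantee is stated for a given time step \cite[Remark 8]{xie}. Zhang et al.\ \cite{zhang} report $(0,\delta)$-privacy over an infinite horizon using a shrinking quantization grid. They assume a convex objective and bounded, Lipschitz sample gradients, and their rate for the squared gradient norm is slower than $T^{-1/2}$. Private quantizers have also been designed for server-based learning \cite{youn,jin}. On the side of lower bounds, the non-private complexity is well understood \cite{carmon,arjevani,lu}, and Menart and Nikolov \cite{menart} showed that privacy causes a dimension-dependent slowdown in centralized convex optimization. To our knowledge, the number of iterations that $(0,\delta)$-privacy costs in a network has not been determined. Nor has it been known whether quantization can outperform noise injection in this setting.

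This paper answers both questions for non-convex objectives in high dimension. The starting point is that a ternary quantizer with threshold $r$ has variance at most $r\|x\|_1$ at input $x$. Additive noise with the same privacy has variance of order $dr^2$, however small $x$ is. We write each local gradient as a sum of differences between averages over time blocks of lengths $1,2,4,\ldots$. A longer block gives a larger difference, but it is less sensitive to a single gradient and so allows a proportionally smaller $r$. The two effects cancel, and every time scale can be quantized cheaply.

Our contributions are the following. 1) We give an algorithm with ternary messages that is $(0,\delta)$-differentially private against an observer of all messages at all times (Theorem~\ref{th:privacy}). 2) We bound its iteration complexity assuming only smoothness and bounded variance (Theorems~\ref{th:nonconvex} and~\ref{th:convex}). Over an infinite horizon it keeps the non-private rate $O(1/\sqrt{mT})$, even if the total privacy loss of the $k$th gradient is required to be $k^{-\gamma}$ with $\gamma<1/4$ (Corollary~\ref{cor:anytime}). 3) We prove a matching lower bound in the non-convex case, which allows hidden states, arbitrary queries, and arbitrarily long messages (Theorem~\ref{th:lower} and Corollary~\ref{cor:minimax}). 4) We show that the algorithm can be faster by a factor $\widetilde\Omega(\sqrt m)$ than every algorithm with the corresponding pure or concentrated privacy guarantee (Remark~\ref{rem:separation}).

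Several ingredients come from earlier work. The quantizer is the stochastic rounding of \cite{qsgd,terngrad}, whose privacy for one use was observed in \cite{wb,zhang}. Quantizing gradient differences is the idea of DIANA \cite{diana}. Dyadic blocks come from private continual counting \cite{dnpr,css}. Gradient differences, also arranged in trees, are used in \cite{arora,diff2} to lower sensitivity when each sample loss is smooth. Here they lower the quantizer's variance, and only the expected losses need to be smooth. The lower bound builds on chain constructions \cite{carmon,arjevani}, on splitting a chain between two groups of agents \cite{as,lu}, and on Fisher information bounds for private transcripts \cite{barnes}.

Sec.~II states the model and Sec.~III the algorithm. Secs.~IV and~V treat non-convex and convex objectives. Sec.~VI proves privacy, Sec.~VII proves the lower bound, and Sec.~VIII concludes. Three technical lemmas are proved in the Appendix.

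{\bf Notation:} $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_1$ is the $\ell_1$ norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. A tilde on $O$, $\Omega$, or $\Theta$ hides factors polylogarithmic in the parameters and their inverses. $\TV$ is total variation distance. The Hellinger distance is given by $h(P,P')^2=\int(\sqrt{dP}-\sqrt{dP'})^2$, so that $h^2/2\le\TV\le h$.

\section{Problem Formulation}

A network of $m\ge2$ agents seeks to minimize
\[
f(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad x\in\R^d .
\]
In iteration $k=1,2,\ldots$, agent $i$ chooses a query point $x_i^k$, obtains one stochastic gradient $G_i^k(x_i^k)$, and then sends messages to its neighbors. The map $G_i^k:\R^d\to\R^d$ represents the sample drawn by agent $i$ in iteration $k$.

\begin{assumption}\label{as:f}
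Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$. The maps $G_i^k$ are independent, and identically distributed in $k$. For all $x$,
\[
\E\,G_i^k(x)=\nabla f_i(x),\qquad \E\|G_i^k(x)-\nabla f_i(x)\|^2\le\sigma^2 .
\]
\end{assumption}

\begin{assumption}\label{as:graph}
The communication graph is undirected and connected, with diameter $D$.
\end{assumption}

The graph and the bounds $L,\Delta,\sigma$ are public. Messages are finite strings. Agents have independent private random seeds and share no secret keys. The \emph{transcript} lists all messages with their senders, recipients, and times. Common randomness, if any, is a finite string included in the transcript. As in \cite{wb}, the adversary may be an eavesdropper, who sees the transcript, or a set of honest-but-curious agents.

Privacy is required for every deterministic array $G=(G_i^k)$ of measurable maps. Let $\Pi_G$ be the law of the transcript on input $G$. For two arrays put
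\[
d_i^k=\sup_x\|G_i^k(x)-G_i'^k(x)\|_1 .
\]
The arrays are \emph{adjacent} if they differ in one entry $(i,k)$ only and $d_i^k\le1$. This is the $\ell_1$ adjacency of \cite{wb}, applied to one gradient.

\begin{definition}\label{def:dp}
Let $0<\delta\le1$. An algorithm is
\begin{enumerate}
\item[(a)] \emph{$(0,\delta)$-differentially private} if $\TV(\Pi_G,\Pi_{G'})\le\delta$ for all adjacent $G,G'$;
\item[(b)] \emph{$(0,\delta)$-differentially private at all scales} if $\TV(\Pi_G,\Pi_{G'})\le\delta\sum_{i,k}d_i^k$ for all $G,G'$;
\item[(c)] \emph{$\delta$-Hellinger private} if $h(\Pi_G,\Pi_{G'})\le\delta$ for all adjacent $G,G'$.
\end{enumerate}
\end{definition}

Each of (b) and (c) implies (a), which is also known as total variation privacy \cite{barber}. Our algorithm satisfies (b), the whole-run form of the estimate $\|x-y\|_1/r$ used in \cite{wb}. Notion (c) serves for comparison with noise injection. Since $h^2$ is at most the Kullback--Leibler divergence, (c) follows from pure differential privacy with parameter $\delta$, and from zero-concentrated differential privacy with parameter $\delta^2$ \cite{bun}. These are the standard guarantees of the Laplace and Gaussian mechanisms.

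For a target gradient norm $\alpha$ with $\alpha^2\le L\Delta$, we use throughout
\begin{equation}\label{eq:params}
K=\Big\lceil\frac{32L\Delta}{\alpha^2}\Big\rceil,\qquad S=1+\frac{\sigma^2}{\alpha^2},\qquad \kappa=\frac{\sqrt d}{\alpha},\qquad
B_1=\frac{\kappa}{m\delta},\qquad B_2=\Big(\frac{\kappa\sqrt S}{m\delta}\Big)^{2/3}.
\end{equation}

\section{A Multiscale Quantization-Enabled Algorithm}

We first explain why repeatedly quantizing a private state does not protect a whole run.

\begin{remark}\label{rem:leak}
The algorithm of \cite{wb} starts at zero and iterates
\[
x_i^{k+1}=x_i^k+\epsilon^k\sum_j w_{ij}\big(\Q(x_j^k)-\Q(x_i^k)\big)-\epsilon^k\lambda^kg_i^k .
\]
If all gradients are zero, so are all messages. Now replace the first gradient of one agent by a coordinate unit vector. That agent's state has a nonzero coordinate of size $\epsilon^0\lambda^0$ until a nonzero message is sent, which happens with probability $\epsilon^0\lambda^0/r$ in each iteration. The total variation distance between the two transcripts therefore tends to one.
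\end{remark}

In our algorithm all agents query a common point that is determined by past messages, and each gradient enters only a few quantizations. For $r>0$ define, coordinatewise,
\[
\Q_r(x)=r\lfloor x/r+U\rfloor,\qquad U\text{ uniform on }[0,1)^d,
\]
with a fresh private $U$ at each use. For $\|x\|_\infty\le r$ this is exactly the ternary quantizer of \cite{wb}. Larger inputs are rounded on the same grid.

\begin{lemma}\label{lem:Q}
We have $\E\Q_r(x)=x$ and $\E\|\Q_r(x)-x\|^2\le\min\{r\|x\|_1,\,dr^2/4\}$. If the same $U$ is used for $x$ and $x'$, then $P(\Q_r(x)\ne\Q_r(x'))\le\|x-x'\|_1/r$.
\end{lemma}
\begin{proof}
Let $p$ be the fractional part of $x_l/r$. Coordinate $l$ is rounded up with probability $p$, so it is unbiased with variance $r^2p(1-p)$. Moreover $\min\{p,1-p\}\le|x_l|/r$. Finally, the two outputs differ in coordinate $l$ with probability $\min\{1,|x_l-x_l'|/r\}$.
\end{proof}

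The quantized vectors are added over the network with ternary messages.

\begin{lemma}\label{lem:sum}
Suppose each agent holds a vector in $\mathbb Z^d$, and let $J\ge1$. In $2(D+J)$ iterations all agents can learn the sum modulo $3^J$, represented in $(-3^J/2,3^J/2)^d$. Each agent sends at most one vector in $\{-1,0,1\}^d$ per iteration.
\end{lemma}
\begin{proof}
Each residue has a unique base-three expansion with $J$ digits in $\{-1,0,1\}$. Fix a spanning tree of height at most $D$. In iteration $D-p+j$, an agent at depth $p\ge1$ sends its parent the $j$th least significant digit of the sum over its subtree. This digit depends only on the agent's own vector and on the first $j$ digits from its children, which have already arrived. The root knows the result after $D+J$ iterations. It passes the digits down the tree in $D+J$ more.
\end{proof}

The algorithm runs in rounds. In round $t$, agent $i$ averages $b$ fresh gradients at a common point $y^t$ and obtains $\bar g_i^t$. Fix an integer $H\ge0$. For $0\le e\le H$, let $M_{i,e}^t$ be the average of $\bar g_i^{t'}$ over the last completed dyadic block of length $2^e$, namely over
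\[
2^e\big(\lfloor t/2^e\rfloor-1\big)<t'\le2^e\lfloor t/2^e\rfloor .
\]
Put
\[
X_{i,e}^t=M_{i,e}^t-M_{i,e+1}^t\quad(e<H),\qquad X_{i,H}^t=M_{i,H}^t .
\]
Then $\sum_{e=0}^HX_{i,e}^t=\bar g_i^t$, and $X_{i,e}^t$ depends on $t$ only through $\lfloor t/2^e\rfloor$. Level $e$ uses the threshold
\begin{equation}\label{eq:r}
r_e=\frac{7c_e}{2^eb\delta},\qquad c_e=\min\{2^e,H\}\quad(e<H),\qquad c_H=1 .
\end{equation}
Every $r_e$ is an integer multiple of $r_H$.

\medskip
\noindent\rule{\linewidth}{0.5pt}\\
\textbf{Algorithm 1: Multiscale Quantization for Private Decentralized Optimization}\\[-6pt]
\rule{\linewidth}{0.5pt}
\begin{enumerate}
\item The public inputs are $b,H,J,K,\delta,\alpha$, a spanning tree, and a rank drawn uniformly from $\{1,\ldots,\lceil K/2\rceil\}$.
\item Set $y^t=0$ for $t\le1$. Each agent computes $\bar g_i^t$ for $t=1-2^H,\ldots,0$.
\item In round $t=1,\ldots,K$, each agent $i$ does the following.
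\begin{enumerate}
\item Compute $\bar g_i^t$ at $y^t$. This takes $b$ iterations.
\item For each $e\le H$ such that $t=1$ or $2^e$ divides $t$, set $q_{i,e}=\Q_{r_e}(X_{i,e}^t)$. Keep the other $q_{i,e}$. Let $q_i^t=\sum_eq_{i,e}$.
\item Add the integer vectors $q_i^t/r_H$ by Lemma~\ref{lem:sum}, using no gradients meanwhile. Multiply the result by $r_H/m$ to obtain $\hat g^t$.
\item Set $y^{t+1}=y^t-\frac{\alpha}{4L}\,\hat g^t/\|\hat g^t\|$, with no move if $\hat g^t=0$.
\end{enumerate}
\item Sort the rounds by increasing $\|\hat g^t\|$, breaking ties by $t$. Output the point $\hat x=y^t$ of the round with the drawn rank.
\end{enumerate}
\vspace{-6pt}\rule{\linewidth}{0.5pt}
\medskip

All agents hold the same iterates and the same output. The next lemma shows that the modular arithmetic is harmless when the global gradient is in range, even if the local gradients are arbitrarily large. Let $q^t=\frac1m\sum_iq_i^t$ and $\Lambda=3^Jr_H/m$.

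\begin{lemma}\label{lem:wrap}
Suppose $\|\nabla f(y^t)\|\le\Lambda/4$. Then $\|\hat g^t-\nabla f(y^t)\|\le3\|q^t-\nabla f(y^t)\|$. If also $\|q^t-\nabla f(y^t)\|<\Lambda/4$, then $\hat g^t=q^t$.
\end{lemma}
\begin{proof}
The vector $\hat g^t$ is $q^t$ reduced modulo $\Lambda$ into $(-\Lambda/2,\Lambda/2)^d$. A coordinate whose error is below $\Lambda/4$ is unchanged. Any other coordinate has error at most $3\Lambda/4$ after the reduction.
\end{proof}

\section{Convergence Analysis in the Non-convex Case}

The main step is a bound on the error of $q^t$.

\begin{lemma}\label{lem:mse}
Under Assumptions~\ref{as:f} and~\ref{as:graph}, for $1\le t\le K$,
\begin{equation}\label{eq:mse}
\E\|q^t-\nabla f(y^t)\|^2\le\frac{\sigma^2}{mb}+\frac{7H^2\alpha\sqrt d}{m\delta b}+\frac{48\,\sigma\sqrt d}{m\delta b^{3/2}}+\frac{13\,d}{4^Hm\delta^2b^2}.
\end{equation}
\end{lemma}
\begin{proof}
The error is a weighted sum of the sampling errors of round $t$ and of the errors $q_{i,e}-X_{i,e}^t$ of the quantizations currently in use. List all random draws in chronological order. Each of these errors belongs to a different draw and has mean zero given the earlier draws. The errors are therefore orthogonal, and Lemma~\ref{lem:Q} gives
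\begin{equation}\label{eq:orth}
\E\|q^t-\nabla f(y^t)\|^2\le\frac{\sigma^2}{mb}+\frac{\sqrt d}{m^2}\sum_{i=1}^m\sum_{e<H}r_e\,\E\|X_{i,e}^t\|+\frac{dr_H^2}{4m}.
\end{equation}

For $e<H$, both blocks in $X_{i,e}^t$ lie in $(t-2^{e+2},t]$. Each step has length at most $\alpha/(4L)$, so the values of $\nabla f_i$ at the points of these rounds differ by at most $2^e\alpha$. The sampling errors in each block are at least $2^eb$ martingale differences. Hence
\[
\E\|X_{i,e}^t\|\le2^e\alpha+\frac{2\sigma}{\sqrt{2^eb}} .
\]
Insert this and (\ref{eq:r}) into (\ref{eq:orth}). The claim follows from $\sum_{e<H}c_e\le H^2$ and $14\sum_{e<H}c_e2^{-3e/2}\le14\sum_{e\ge0}2^{-e/2}<48$.
\end{proof}

\begin{theorem}\label{th:nonconvex}
Let Assumptions~\ref{as:f} and~\ref{as:graph} hold, and let $\alpha^2\le L\Delta$. With the notation (\ref{eq:params}) and a sufficiently large constant $C$, choose
\[
H=\big\lfloor\log_2\min\{\sqrt m,K\}\big\rfloor,\qquad
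b=\Big\lceil C\Big(\frac Sm+H^2B_1+B_2+\frac{\kappa}{2^H\delta\sqrt m}\Big)\Big\rceil .
\]
Let $J$ be the least positive integer with $\Lambda\ge2K\alpha$, so that $J\lesssim\log(2+mK^2b\delta\alpha)$. Then the output of Algorithm 1 satisfies $\E\|\nabla f(\hat x)\|^2\le\alpha^2$, and the number of iterations is at most
\begin{equation}\label{eq:T0}
T_0=C K\Big(D+J+\frac Sm+B_1\log^2(2m)+B_2\Big)+\frac{C\kappa}{\delta\sqrt m}.
\end{equation}
\end{theorem}
\begin{proof}
The algorithm takes $2^Hb+K(b+2D+2J)\le2K(b+D+J)$ iterations. Since $2^{-H}\le2/\sqrt m+2/K$, this gives (\ref{eq:T0}).

After division by $\alpha^2$, the right side of (\ref{eq:mse}) is at most
\[
\frac S{mb}+\frac{7H^2B_1}b+48\Big(\frac{B_2}b\Big)^{3/2}+\frac{13\kappa^2}{4^Hm\delta^2b^2}\le\frac1{21^2}.
\]
Smoothness gives $\|\nabla f(0)\|\le\sqrt{2L\Delta}$, so $\|\nabla f(y^t)\|\le\sqrt{2L\Delta}+K\alpha/4\le K\alpha/2\le\Lambda/4$. By Lemma~\ref{lem:wrap}, the error $\xi^t=\hat g^t-\nabla f(y^t)$ satisfies $\E\|\xi^t\|^2\le(\alpha/7)^2$.

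With $\rho=\alpha/(4L)$, smoothness also gives
\[
f(y^{t+1})\le f(y^t)-\rho\|\hat g^t\|+\rho\|\xi^t\|+L\rho^2/2 .
\]
Summing over $t$ yields, on every sample path,
\begin{equation}\label{eq:avg}
\frac1K\sum_{t=1}^K\|\hat g^t\|\le\frac\Delta{\rho K}+\frac{L\rho}2+\frac1K\sum_{t=1}^K\|\xi^t\|\le\frac\alpha4+\frac1K\sum_{t=1}^K\|\xi^t\| .
\end{equation}
Let $\hat t$ be the selected round. At least $K/2$ rounds have $\|\hat g^t\|\ge\|\hat g^{\hat t}\|$, so $\|\hat g^{\hat t}\|$ is at most twice the left side of (\ref{eq:avg}). The rank is independent of the run, so $\E\|\xi^{\hat t}\|^2\le\frac2K\sum_t\E\|\xi^t\|^2$. Minkowski's inequality now gives
\[
\big(\E\|\nabla f(\hat x)\|^2\big)^{1/2}\le2\Big(\frac\alpha4+\frac\alpha7\Big)+\frac{\sqrt2\,\alpha}7<\alpha . \qedhere
\]
\end{proof}

When $K\ge\sqrt m$, the last term of (\ref{eq:T0}) is $O(KB_1)$. Since $B_2\lesssim1+B_1+(\sigma\sqrt d/(m\delta\alpha^2))^{2/3}$, we obtain the bound in the abstract.

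\begin{remark}
Suppose a trusted aggregator averaged all $mb$ gradients of a round and added Gaussian noise once. The noise would have norm of order $\sqrt d/(mb\delta)$, and it would fall below $\alpha$ at $b\asymp B_1$. Algorithm 1 has this term, up to the factor $\log^2(2m)$, without trusting anyone.
\end{remark}

Exact convergence follows by restarting. Fix $\gamma\in[0,1)$. Stage $s=0,1,\ldots$ occupies the iterations $2^s\le k<2^{s+1}$ and runs Algorithm 1 afresh, with privacy parameter $\delta_s=\delta2^{-\gamma(s+1)}$ and a target $\alpha_s$.

\begin{corollary}\label{cor:anytime}
Let $\hat x_T$ be the latest output available after $T$ iterations. For suitable targets $\alpha_s$, we have $\nabla f(\hat x_T)\to0$ almost surely, and
\[
\E\|\nabla f(\hat x_T)\|^2\le C\sqrt{\frac{L\Delta\sigma^2}{mT}}+O\big(T^{-(3-2\gamma)/5}+T^{-2(1-\gamma)/3}\big)\qquad(T\to\infty).
\]
The constant in $O(\cdot)$ depends on the problem parameters. For $\gamma<1/4$ that term is $o(T^{-1/2})$.
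\end{corollary}
\begin{proof}
With $T_s=2^s$, take
\[
\alpha_s^2=C\sqrt{L\Delta\sigma^2/(mT_s)}+C'\big(T_s^{-3/5}\delta_s^{-2/5}+(\delta_sT_s)^{-2/3}\big),
\]
where $C'$ may depend on the problem parameters. As $\alpha\to0$, the bound (\ref{eq:T0}) is at most an absolute constant times $L\Delta\sigma^2/(m\alpha^4)$, plus $O(\alpha^{-2}J+\alpha^{-3}\delta_s^{-1}+\alpha^{-10/3}\delta_s^{-2/3})$. At $\alpha=\alpha_s$ we have $J=O(s)$. For large $C$ and $C'$ the bound is thus at most $T_s$ for all large $s$. The finitely many other stages are left idle. The last completed stage has length at least $T/4$, which gives the rate. Almost sure convergence follows from $\sum_s\alpha_s^2<\infty$.
\end{proof}

\section{Convergence Analysis in the Convex Case}

Convexity allows an accelerated update and a guarantee on function values.

\begin{assumption}\label{as:convex}
The function $f$ is convex and has a minimizer $x^*$ with $\|x^*\|\le R$, where $R$ is public.
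\end{assumption}

The \emph{convex variant} of Algorithm 1 takes $H=0$. It replaces Steps 3(d) and 4 by Lan's accelerated method (Lemma~\ref{lem:lan} in the Appendix), which every agent runs on the common vectors $\hat g^t$. In this section $K$ is chosen differently from (\ref{eq:params}).

\begin{theorem}\label{th:convex}
Let Assumptions~\ref{as:f}--\ref{as:convex} hold, and let $0<\eta\le LR^2$. With $K\asymp\sqrt{LR^2/\eta}$, a suitable $b$, and $J\lesssim\log(2+mb\delta LR)$, the convex variant achieves $\E f(\hat x)-f(x^*)\le\eta$ in
\[
O\Big(K(D+J)+\frac{\sigma^2R^2}{m\eta^2}+\frac{R\sqrt{dK}}{\delta\eta\sqrt m}\Big)
\]
iterations.
\end{theorem}
\begin{proof}
Consider first an ideal run that uses $q^t$ in place of $\hat g^t$. By Lemma~\ref{lem:Q}, $q^t$ is an unbiased estimate of $\nabla f(y^t)$ based on fresh randomness. Its variance is at most $\nu^2=\sigma^2/(mb)+13d/(m\delta^2b^2)$. Take
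\[
K=\big\lceil C\sqrt{LR^2/\eta}\,\big\rceil,\qquad b=\Big\lceil C\Big(\frac{\sigma^2R^2}{m\eta^2K}+\frac{R\sqrt d}{\delta\eta\sqrt{mK}}\Big)\Big\rceil .
\]
For large $C$, the quantity $\nu R/\sqrt K$ is a small multiple of $\eta$, and Lemma~\ref{lem:lan} bounds the expected gap of the ideal run by $\eta/2$. Also $K\nu^2\le K^2\eta^2/R^2\lesssim L\eta$.

On the ball of radius $R$ we have $\|\nabla f\|\le2LR$ and $f-f(x^*)\le2LR^2$. Choose the least $J\ge1$ with $\Lambda\ge C'LR$, where $C'\ge8$ is an absolute constant. By Lemma~\ref{lem:wrap} and Chebyshev's inequality, the real and ideal runs differ with probability at most $16K\nu^2/\Lambda^2$. For large $C'$ this is at most $\eta/(4LR^2)$, which adds at most $\eta/2$ to the expected gap. The run takes $O(K(b+D+J))$ iterations.
\end{proof}

The privacy term has order $\eta^{-5/4}$. For $\sigma>0$ and small $\eta$ it is dominated by $\sigma^2R^2/(m\eta^2)$, which is necessary even without privacy \cite{ny}.

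\section{Privacy Analysis}

The following guarantee needs no assumption on the objectives or the gradients.

\begin{theorem}\label{th:privacy}
Algorithm 1 and its convex variant are $(0,\delta)$-differentially private at all scales, for all $b,H,J,K$. The infinite transcript of the restarted algorithm satisfies
\[
\TV(\Pi_G,\Pi_{G'})\le\delta\sum_{i,k}k^{-\gamma}d_i^k .
\]
These bounds remain true if the adversary also sees the data, seeds, and states of all agents whose data are the same in $G$ and $G'$.
\end{theorem}
\begin{proof}
Run the algorithm on $G$ and $G'$ with the same randomness, and list the quantizations in chronological order. Suppose all outputs before a given quantization agree. Then the query points so far agree as well. The two inputs to this quantization thus differ in $\ell_1$ norm by at most $\sum_kd_i^k$ weighted by the absolute coefficient of the $k$th gradient in the input. By Lemma~\ref{lem:Q}, the first disagreement occurs here with probability at most this amount divided by the threshold.

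We now add these probabilities and collect the coefficient of one $d_i^k$. The quantizations at level $e$ correspond to distinct values of $\lfloor t/2^e\rfloor$. For $e<H$, a gradient enters at most one of them through $M_{i,e}^t$, with weight $2^{-e}/b$. It enters at most two through $M_{i,e+1}^t$, each with weight $2^{-e-1}/b$. At level $H$ it enters at most once. The coefficient is therefore at most
\[
\sum_{e<H}\frac{2}{2^ebr_e}+\frac1{2^Hbr_H}=\frac\delta7\Big(2\sum_{e<H}\frac1{c_e}+1\Big)\le\delta,
\]
because $1/c_e\le2^{-e}+1/H$.

If no disagreement occurs, the transcripts coincide, and so does everything held by agents with unchanged data. This proves the claims for one run. For the restarted algorithm, use the same coupling in all stages. The $k$th gradient is used in one stage only, and there $\delta_s\le\delta k^{-\gamma}$.
\end{proof}

The weaker notion (a) can also be met by using only a random $\delta$-fraction of the data. We record this standard device because it is needed to describe the optimal complexity under (a).

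\begin{proposition}\label{prop:sub}
Under the assumptions of Theorem~\ref{th:nonconvex}, there is a $(0,\delta)$-differentially private algorithm with ternary messages that achieves $\E\|\nabla f(\hat x)\|^2\le\alpha^2$ in $\widetilde O\big(K(D+(1+S/m)/\delta)\big)$ iterations.
\end{proposition}
\begin{proof}
Use Algorithm 1 with $H=0$ and $r_0=c\alpha/\sqrt d$. In each round, an agent collects $\lceil1/\delta\rceil$ batches of size $\lceil CS/m\rceil$ and quantizes the mean of one batch, chosen privately and uniformly. A given gradient is used with probability at most $\delta$, which proves privacy. For small $c$ and large $C$ we have $\E\|q^t-\nabla f(y^t)\|^2\le(\alpha/21)^2$. The rest of the proof of Theorem~\ref{th:nonconvex} applies unchanged.
\end{proof}

\section{Optimality Analysis}

We now consider all algorithms in the model of Sec.~II. Fix disjoint sets $\A$ and $\B$ of at least $m/3$ agents each, and let $D_0\ge1$ be the distance between them. On paths, rings, grids, and complete graphs they can be chosen with $D_0\asymp D$.

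\begin{theorem}\label{th:lower}
There are absolute constants $c,C$ with the following property. Let $\alpha^2\le cL\Delta$, $T\ge1$, and $d\ge CK\log(mKT)$. Suppose an algorithm runs for $T$ iterations, after which a designated agent outputs $\hat x$ with $\E\|\nabla f(\hat x)\|^2\le\alpha^2$ on every instance satisfying Assumption~\ref{as:f}. Then
\[
T\ge\frac{cKb_*}{\log(3b_*)},\qquad b_*=D_0+\frac Sm+B,
\]
where
\begin{enumerate}
\item[(a)] $B=\min\{S/(m\delta),\,B_1+B_2\}$ if the algorithm is $(0,\delta)$-differentially private;
\item[(b)] $B=B_1+B_2$ if it is $(0,\delta)$-differentially private at all scales;
\item[(c)] $B=\min\{S/(m\delta^2),\,\sqrt m\,B_1\}$ if it is $\delta$-Hellinger private and $S\ge\max\{\kappa,C\}$.
\end{enumerate}
\end{theorem}

The hard instance is a chain of hidden sign vectors, which we call keys and locks. With key $j-1$, the agents in $\A$ can read lock $j$ from their gradients. The agents in $\B$ obtain key $j$ only by making a query correlated with lock $j$. Information about each lock must therefore pass through the transcript. All locks use the same $\Theta(d)$ coordinates, so each one is as costly to release as a full gradient.

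\subsection{The hard instance}

Let $N=\lfloor c'L\Delta/\alpha^2\rfloor$ for a small absolute constant $c'$. Put
\[
\epsilon_0=\frac1{2000T},\qquad s=\lceil128\ln(2mNT/\epsilon_0)\rceil,\qquad n=d-Ns .
\]
The hypotheses of Theorem~\ref{th:lower} ensure that $N\ge8$, $N\asymp K$, and $n\ge d/2\ge Ns$. Write $x=(z_1,\ldots,z_N,w)$ with $z_j\in\R^s$ and $w\in\R^n$. The \emph{secrets} are independent uniform keys $\omega_j\in\{\pm1\}^s$ and locks $\theta_j\in\{\pm1\}^n$, for $1\le j\le N$. Set $u_0=1$ and
\[
u_j(x)=\frac1s\sum_{l=1}^s\omega_{jl}\tanh(\sqrt s\,z_{jl}),\qquad v_j(x)=\frac1n\sum_{l=1}^n\theta_{jl}\tanh(\sqrt n\,w_l).
\]
Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\chi_p(t)=\chi(8t-p)$ for $p=1,2,3$, and let $\chi_0(t)=\int_0^t\chi_1$. Define
\[
\psi_j=\chi_3(u_{j-1})\prod_{i=j}^N\big(1-\chi_2(u_i)\big).
\]
At each point at most one $\psi_j$ is nonzero. Indeed, $\psi_j>0$ forces $u_{j-1}>3/8$, so $\chi_2(u_{j-1})=1$ and $\psi_{j'}=0$ for all $j'<j$. For an absolute constant $C_0$, let
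\begin{align*}
\Phi&=\frac1s\sum_{j,l}\ln\cosh(\sqrt s\,z_{jl})+\frac1n\sum_l\ln\cosh(\sqrt n\,w_l),\\
F_\A&=-4\sum_{j=1}^N\psi_jv_j=\sum_{l=1}^n\phi_l,\qquad\text{where }\ \phi_l=-\frac4n\tanh(\sqrt n\,w_l)\sum_{j=1}^N\theta_{jl}\psi_j,\\
F_\B&=\Phi-4\sum_{j=1}^N\psi_j\,\chi_3(v_j)(1+u_j)-C_0\sum_{j=1}^N\chi_0(u_j),
\end{align*}
and put $F=F_\A+F_\B$.

\begin{lemma}\label{lem:F}
For a suitable $C_0$ and all values of the secrets:
\begin{enumerate}
\item $\|\nabla^2F_\A\|\le C$, $\|\nabla^2F_\B\|\le C$, and $F(0)-\inf F\le CN$;
\item $\|\nabla\phi_l\|_1\le C/\sqrt d$ for every $l$;
\item $\|\nabla F(x)\|^2\ge1/7$ whenever $u_N(x)\le1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

Let $\lambda=4\alpha$, and let $\ell$ be a sufficiently small constant multiple of $L$. For $i\in\A$ define
\[
f_i(x)=\frac m{|\A|}\frac{\lambda^2}\ell F_\A\Big(\frac{\ell x}\lambda\Big),\qquad
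G_i^k(x)=\frac{m\lambda}{|\A|}\sum_{l=1}^nZ_l^{i,k}\,\nabla\phi_l\Big(\frac{\ell x}\lambda\Big).
\]
The multipliers $Z_l^{i,k}$ are i.i.d.\ and independent of the secrets. They have mean one and variance at most $V=c''\sigma^2/\alpha^2$. For $i\in\B$, define $f_i$ in the same way from $F_\B$ and $|\B|$. All other agents have $f_i=0$. Agents outside $\A$ receive exact gradients.

For small $c'$ and $c''$, Lemma~\ref{lem:F} shows that Assumption~\ref{as:f} holds. The $f_i$ also have bounded gradients and $f$ has a minimizer, as assumed in \cite{wb}. From now on we describe points in the rescaled variable $\ell x/\lambda$. Since $\nabla f=4\alpha\nabla F$, Lemma~\ref{lem:F} and Markov's inequality give
\begin{equation}\label{eq:success}
P\big(u_N(\hat x)>1/2\big)\ge9/16 .
\end{equation}

We use two laws for the multipliers. Each comes with a symmetric \emph{null law}.
\begin{enumerate}
\item[(I)] Let $a=1+V$. Then $Z=a$ with probability $1/a$, and $Z=0$ otherwise. The null law is $Z=0$.
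\item[(II)] For $V\ge4$ and $\sqrt V\le a\le V/2$, let $q=V/a^2$ and $\beta=a/V$. Then $P(Z=\pm a)=q(1\pm\beta)/2$, and $Z=0$ otherwise. The null law has $\beta$ replaced by $0$.
\end{enumerate}
Changing one multiplier within $[-a,a]$ changes one map $G_i^k$ by at most $Ca/\kappa$ in $\ell_1$ norm, uniformly in $x$. The change can be split into $\lceil Ca/\kappa\rceil$ steps between adjacent arrays. It therefore moves the law of the transcript by at most
\begin{equation}\label{eq:deltap}
\delta'=C\delta(1+a/\kappa)\ \text{ in cases (a) and (c)},\qquad \delta'=C\delta a/\kappa\ \text{ in case (b)}.
\end{equation}
The distance is $\TV$ in cases (a) and (b), and $h$ in case (c).

\subsection{The time needed to open the locks}

Let $\tau_j$ be the first iteration $k\le T$ in which an agent of $\B$ makes a query with $u_{j-1}>3/8$ and $v_j>3/8$. Put $\tau_j=\infty$ if there is none. Regard $\hat x$ as a query made in iteration $T+1$. Let $\mathcal E$ be the event that, for every $j\ge1$, all queries of all agents in iterations $k\le\tau_j$ have $u_j\le1/8$.

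\begin{lemma}\label{lem:good}
For any joint law of the multipliers that is independent of the secrets, $P(\mathcal E)\ge1-\epsilon_0$.
\end{lemma}
\begin{proof}
Fix $j$. Consider a reference run with the same randomness, in which $\omega_j$ is replaced by zero in all gradient maps. Its queries are independent of $\omega_j$. By Hoeffding's inequality, each of them has $u_j>1/8$ with probability at most $e^{-s/128}$.

At a point with $u_j\le1/8$, the functions $\chi_0(u_j)$, $\chi_2(u_j)$, and $\chi_3(u_j)$ vanish together with their gradients. At a query of $\B$ before iteration $\tau_j$, so does $\psi_j\chi_3(v_j)$. The real and reference runs thus make the same queries up to and including the first violation for index $j$. A union bound over $j$ and over at most $2mT$ queries completes the proof.
\end{proof}

On $\mathcal E$, a finite $\tau_j$ with $j\ge2$ requires $\tau_{j-1}<\tau_j$, and $u_N(\hat x)>1/2$ requires $\tau_N\le T$. Hence (\ref{eq:success}) gives
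\begin{equation}\label{eq:chain}
P\big(\mathcal E,\ \tau_1<\cdots<\tau_N\le T\big)\ge1/2 .
\end{equation}

Let $I\subseteq\{1,\ldots,T\}$ be a deterministic interval. Let $P^l$ be the experiment in which the multipliers $Z_l^{i,k}$ with $i\in\A$ and $k\in I$ follow the null law, while everything else is unchanged. Consider the joint law of the secrets and of the queries of $\B$ up to the end of $I$. Let $h(I)$ be the largest Hellinger distance, over $l$, between this law under $P$ and under $P^l$.

\begin{lemma}\label{lem:window}
$P\big(\mathcal E,\ \text{and }\tau_j,\tau_{j+1}\in I\text{ for some }j\big)\le140\,\big(h(I)^2+\epsilon_0\big)$.
\end{lemma}
\begin{proof}
See Appendix C.
\end{proof}

\begin{lemma}\label{lem:hell}
Let $b=|I|$. If $b\le D_0$, then $h(I)=0$. Under law (I), $h(I)^2\le2mb\delta'/a$. Under law (II),
\[
h(I)^2\lesssim\frac{mb}V\min\big\{1,\ \delta'\sqrt{1+qb}\big\},
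\]
and in case (c) also $h(I)^2\lesssim\frac{mb}V\delta'^2(1+qb)$.
\end{lemma}
\begin{proof}
See Appendix D.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
{\bf Step I:} Let $b_0\ge1$. We show that, for either law of the multipliers,
\begin{equation}\label{eq:count}
h(I)^2\lesssim|I|/b_0\ \text{ for all }|I|\le b_0\qquad\text{implies}\qquad T\gtrsim Kb_0/\log(3b_0).
\end{equation}
On the event in (\ref{eq:chain}) there are $N-1$ gaps $\tau_{j+1}-\tau_j$. Say that a gap has scale $e$ if it lies in $[2^e,2^{e+1})$. Only scales with $2^e\le T$ occur. At most $4T/b_0$ gaps have a scale with $2^{e+2}>b_0$.

For each other scale, consider the nonempty intervals $(p2^{e+1},(p+2)2^{e+1}]\cap[1,T]$ with integer $p\ge0$. There are at most $T/2^e$ of them. Both ends of every gap of scale $e$ lie in one of these intervals, and each interval contains at most four such gaps. Taking expectations and using Lemma~\ref{lem:window}, we get
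\[
\frac{N-1}2\le\frac{4T}{b_0}+\sum_{e:\,2^{e+2}\le b_0}\frac{560\,T}{2^e}\Big(\frac{C2^{e+2}}{b_0}+\epsilon_0\Big)\le\frac{CT\log(3b_0)}{b_0}+1 .
\]
Since $N\ge8$, this proves (\ref{eq:count}).

{\bf Step II:} The function $t/\log(3t)$ is increasing for $t\ge1$. It therefore suffices to verify the hypothesis of (\ref{eq:count}) for a few values $b_0$ whose sum is at least $cb_*$. Each value may use its own law. Lemma~\ref{lem:hell} gives $b_0=D_0\ge1$ at once, so values below a constant can be ignored. If $V\ge4$, then $V\asymp S$, and law (II) gives $b_0=S/m$. If $V<4$, then $S/m\lesssim1$ and $B_2\lesssim1+B_1$, so law (II) is not needed.

In case (b), law (I) and (\ref{eq:deltap}) give $h(I)^2\lesssim b/B_1$. Law (II) with $a=\sqrt V$ gives
\[
h(I)^2\lesssim\frac{m\delta b^{3/2}}{\kappa\sqrt S}=(b/B_2)^{3/2}.
\]
So both $b_0=B_1$ and $b_0=B_2$ are admissible.

In case (a), law (I) has $a\asymp S$ and gives $b_0=\min\{S,\kappa\}/(m\delta)$. This suffices if $S<\kappa$. If $S\ge\kappa$, it gives $b_0=B_1$, and we also use law (II) with
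\[
a=\max\big\{\sqrt V,\min\{\kappa,V/2\}\big\}\asymp\max\{\sqrt S,\kappa\}.
\]
For this choice $\delta'\lesssim\delta a/\kappa$, and so
\begin{equation}\label{eq:tuned}
\delta'^2(1+qb)\lesssim\delta^2(a^2+Sb)/\kappa^2\lesssim\delta^2(1+Sb/\kappa^2).
\end{equation}
Hence $h(I)^2\lesssim m\delta b/S+(b/B_2)^{3/2}$, which gives $b_0=\min\{S/(m\delta),B_2\}$.

In case (c) we have $V\ge4$ and $S\ge\kappa$. The same $a$ and (\ref{eq:tuned}) give $h(I)^2\lesssim m\delta^2b/S+m\delta^2b^2/\kappa^2$. Thus $b_0=\min\{S/(m\delta^2),\kappa/(\delta\sqrt m)\}$ is admissible.
\end{proof}

Combining Theorems~\ref{th:nonconvex}, \ref{th:privacy}, and~\ref{th:lower} with Proposition~\ref{prop:sub} determines the complexity.

\begin{corollary}\label{cor:minimax}
Suppose $D_0\asymp D$, $\alpha^2\le cL\Delta/\sqrt m$, and $d\ge CK\log(mKT_0)$, with $T_0$ as in (\ref{eq:T0}). Under $(0,\delta)$-differential privacy at all scales, the least number of iterations that guarantees $\E\|\nabla f(\hat x)\|^2\le\alpha^2$ is
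\[
\widetilde\Theta\big(K(D+S/m+B_1+B_2)\big),
\]
and Algorithm 1 attains it. If also $S\ge m$, the least number under $(0,\delta)$-differential privacy is
\[
\widetilde\Theta\big(K(D+S/m+\min\{S/(m\delta),B_1+B_2\})\big).
\]
Ternary messages suffice in both cases.
\end{corollary}

\begin{remark}\label{rem:separation}
Take $\alpha=1$, $L\Delta=\sigma=m$, $d=m^2$, and $\delta=m^{-2}$, on any connected graph with large $m$. Algorithm 1 needs $\widetilde O(m^3)$ iterations. By Theorem~\ref{th:lower}(c), every $\delta$-Hellinger private algorithm needs $\widetilde\Omega(m^{7/2})$. The subsampling method of Proposition~\ref{prop:sub} takes order $m^4$. This gain is specific to $(0,\delta)$-privacy. That notion allows a rare message to be possible under one input and impossible under an adjacent one, which pure and concentrated privacy forbid.
\end{remark}

\section{Conclusions}

Quantizing gradient differences on several time scales gives $(0,\delta)$-differential privacy for an entire run, with ternary messages and no added noise. For non-convex objectives, the number of iterations is optimal up to logarithmic factors in the regime of Corollary~\ref{cor:minimax}. It can be polynomially smaller than what pure or concentrated privacy allows.

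The algorithm uses a fixed spanning tree and known bounds on $L$, $\Delta$, and $\sigma$, which the method of \cite{wb} does not require. The lower bound concerns high dimension and one gradient evaluation per sample. We have not determined the optimal cost in fixed dimension or with reuse of samples, nor whether the privacy term of Theorem~\ref{th:convex} is optimal.

\section*{Appendix}

\subsection*{A. A preliminary result}

\begin{lemma}[Lan \cite{lan}]\label{lem:lan}
Let $f$ be convex with $L$-Lipschitz gradient, and let $\mathcal X$ be the Euclidean ball of radius $R$ about zero. Suppose each oracle call uses fresh i.i.d.\ randomness and returns an unbiased gradient estimate with variance at most $\nu^2$. The accelerated stochastic approximation method, which is deterministic given the answers, makes $K$ calls at points of $\mathcal X$ and returns $\hat x\in\mathcal X$ with
\[
\E f(\hat x)-\min_{\mathcal X}f\le C\big(LR^2/K^2+\nu R/\sqrt K\big).
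\]
\end{lemma}

\subsection*{B. Proof of Lemma~\ref{lem:F}}

{\bf Step I (derivatives):} Write $\psi_j=\prod_ip_i(u_i)$. Each $p_i$ is monotone, takes values in $[0,1]$, and satisfies $|p_i''|\le C$. Since $1-p_i\ge0$ on $\R$, we have $(p_i')^2\le2C(1-p_i)$. The derivatives with respect to $u$ therefore satisfy
\[
\sum_i(\partial_i\psi_j)^2\lesssim\sum_i(1-p_i)\prod_{k\ne i}p_k\le1,\qquad
\sum_{i<i'}(\partial_i\partial_{i'}\psi_j)^2\lesssim\sum_{i<i'}(1-p_i)(1-p_{i'})\prod_{k\ne i,i'}p_k\le1 .
\]
The last inequalities hold because the sums are the probabilities of exactly one and exactly two failures in independent trials. The diagonal second derivatives are bounded as well. So the gradient and Hessian of $\psi_j$ in $u$ have bounded norm.

Where $\psi_j=0$, some factor vanishes together with its derivatives, and hence the gradient and Hessian of $\psi_j$ vanish. At any point, at most one $j$ thus contributes to the sums involving $\psi_j$ and to their first two derivatives. The functions $u_1,\ldots,u_N,v_j$ depend on disjoint blocks of $x$, and their gradients and Hessians have norm at most one. The Hessians of $\Phi$ and $\sum_i\chi_0(u_i)$ are block diagonal with bounded blocks. The chain rule now bounds $\nabla^2F_\A$ and $\nabla^2F_\B$. Also $F(0)=0$ and $F\ge-12-C_0N$. This proves part 1.

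The derivative of $\phi_l$ in $w_l$ is at most $4/\sqrt n$ in absolute value. Its gradient in $(z_1,\ldots,z_N)$ has Euclidean norm at most $C/n$, and hence $\ell_1$ norm at most $C\sqrt d/n$. As $n\ge d/2$, part 2 follows.

{\bf Step II (one block):} Write $F=\Phi-\Psi(u,v)-C_0\sum_i\chi_0(u_i)$, where
\[
\Psi=4\sum_j\psi_j\big[v_j+\chi_3(v_j)(1+u_j)\big].
\]
By Step I we can fix $C_0$ so that $|\partial\Psi/\partial u_i|\le C_0-4$ for all $i$.

Consider a block $z_i$, and put $t_l=\omega_{il}\tanh(\sqrt s\,z_{il})$. The mean of the $t_l$ is $u_i$. Call $\varrho=\partial\Psi/\partial u_i+C_0\chi_1(u_i)$ the coefficient of the block. Then
\[
\|\nabla_{z_i}F\|^2=\frac1s\sum_l\big(\varrho(1-t_l^2)-t_l\big)^2 .
\]
Suppose $\varrho\ge4$ and $u_i\le1/2$. The concave function $\varrho(1-t^2)-t$ is at least one at $t=-1$ and at $t=3/4$, and hence between them. At least a fraction $1/7$ of the $t_l$ are at most $3/4$, since otherwise their mean would exceed $\frac67\cdot\frac34-\frac17=\frac12$. So $\|\nabla F\|^2\ge1/7$. When $\psi_j=1$, the same argument applies to the block $w$, with mean $v_j$ and coefficient $\partial\Psi/\partial v_j$.

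{\bf Step III (part 3):} Let $u_N\le1/2$. If some $u_i$ lies in $[1/4,1/2]$, then $\chi_1(u_i)=1$ and Step II applies to $z_i$. Otherwise, let $j-1\in\{0,\ldots,N-1\}$ be the largest index with $u_{j-1}>1/2$. Then $u_i<1/4$ for all $i\ge j$, so $\psi_j=1$ near $x$. If $v_j\le1/2$, Step II applies to $w$, whose coefficient is $4+4\chi_3'(v_j)(1+u_j)\ge4$. If $v_j>1/2$, it applies to $z_j$, whose coefficient is $4+C_0\chi_1(u_j)\ge4$. \qed

\subsection*{C. Proof of Lemma~\ref{lem:window}}

Let $I$ start at iteration $k_0+1$, and put $j^*=1+\min\{j:\tau_j>k_0\}$. We select at most one query by a randomized rule, which is used only in the analysis. If $j^*$ is undefined or exceeds $N$, select nothing. Otherwise, list the queries $x_1,x_2,\ldots$ of $\B$ during $I$ in chronological order, breaking ties by agent index. Draw independent uniform variables $U_t\in[0,1]$, and select the first $x_t$ with
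\[
U_t\le\pi_t:=\min\big\{1,\ e^{\mu(v_{j^*}(x_t)-3/8)}\big\},\qquad\mu=s/16 .
\]
Let $p$ and $p_l$ be the probabilities of a selection under $P$ and $P^l$. On the event in the lemma we have $j^*\le N$ and $\tau_{j^*}\in I$, so a query is selected. It suffices to bound $p$.

Let $Y_l=\theta_{j^*l}\tanh(\sqrt n\,w_l)$, evaluated at the selected query, and let $Y_l=0$ if there is none.

{\bf Step I (under $P$):} A query with $v_{j^*}<1/4$ is selected with probability at most $mTe^{-\mu/8}\le\epsilon_0$. Hence
\begin{equation}\label{eq:real}
\frac1n\sum_l\E Y_l\ge\frac p4-\frac54\epsilon_0 .
\end{equation}

{\bf Step II (under $P^l$):} We show that
\begin{equation}\label{eq:null}
\E^lY_l\le\frac{4\mu}np_l+\epsilon_0\le\frac{p_l}{32}+\epsilon_0 .
\end{equation}
The second inequality follows from $n\ge8s$.

An answer to an agent of $\A$ involves at most one lock, and that lock is determined before the multipliers of the query are drawn. We may therefore give each lock $j$ its own independent copy $Z^{i,k,j}$ of the multipliers, without changing the joint law of the secrets and the run.

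For $2\le j\le N$, let $\mathcal E_j$ be the event that $j^*=j$ and that no query up to iteration $k_0$ has $u_{j-1}>3/8$. These events are disjoint. On $\mathcal E$, a selection can occur only on their union. By Lemma~\ref{lem:good}, the complement of the union contributes at most $\epsilon_0$ to $\E^lY_l$.

Fix $j$. Flip the sign of $\theta_{jl}$ and of all $Z_l^{i,k,j}$ with $i\in\A$ and $k\in I$, and keep all other randomness, including the $U_t$. This involution preserves $P^l$, because the null law is symmetric. On $\mathcal E_j$, no answer up to iteration $k_0$ depends on $\theta_j$. Whether $j^*=j$ is determined by the queries up to $k_0$, the keys, and $\theta_1,\ldots,\theta_{j-1}$. So the involution also preserves $\mathcal E_j$.

Compare the original and flipped runs on $\mathcal E_j$, marking the latter by primes. During $I$, the answers to $\A$ depend on $\theta_{jl}$ only through the unchanged products $\theta_{jl}Z_l^{i,k,j}$. An answer to $\B$ does not depend on $\theta_j$ while $v_j\le3/8$, and a query with $v_j>3/8$ has $\pi_t=1$. Consequently, if neither run has selected a query before position $t$, then $x_t=x_t'$. The two values of $v_j$ at this point differ by at most $2/n$, so $(\pi_t-\pi_t')_+\le(2\mu/n)\pi_t$.

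Sum over $t$ and use the symmetry between the two runs. The probability that $\mathcal E_j$ holds and the selection decisions differ is at most $(4\mu/n)P^l(\mathcal E_j,\text{ selection})$. When the decisions agree, $Y_l+Y_l'=0$. Therefore
\[
\E^l[Y_l\mathbf 1_{\mathcal E_j}]=\tfrac12\E^l[(Y_l+Y_l')\mathbf 1_{\mathcal E_j}]\le\frac{4\mu}nP^l(\mathcal E_j,\text{ selection}).
\]
Summing over $j$ proves (\ref{eq:null}).

{\bf Step III (comparison):} Write $h=h(I)$. The selection and $Y_l$ are functions of the secrets, the queries of $\B$ up to the end of $I$, and the $U_t$. The triangle inequality gives $\sqrt{p_l}\le\sqrt p+h$. The Cauchy--Schwarz inequality gives
\[
|\E Y_l-\E^lY_l|\le h(\sqrt p+\sqrt{p_l})\le2h\sqrt p+h^2\le\frac p{16}+17h^2 .
\]
With (\ref{eq:null}) and $p_l\le2p+2h^2$, we obtain $\E Y_l\le p/8+(17+\frac1{16})h^2+\epsilon_0$ for every $l$. Comparing with (\ref{eq:real}) yields $p\le140(h^2+\epsilon_0)$. \qed

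\subsection*{D. Proof of Lemma~\ref{lem:hell}}

A gradient received in $\A$ in iteration $k$ cannot affect a query in $\B$ before iteration $k+D_0$. This proves the first claim.

For a fixed array $G$, independence of the seeds gives the factorization
\begin{equation}\label{eq:rect}
\Pi_G(\pi)=p_0(\pi)\prod_{i=1}^mp_i(\pi;G_i).
\end{equation}
Here $p_0(\pi)$ is the probability of the common random string in the transcript $\pi$. The factor $p_i(\pi;G_i)$ is the probability that agent $i$, when fed that string and its incoming messages from $\pi$, sends its outgoing messages in $\pi$. For the same reason, the conditional law of the seeds of $\B$ given $\pi$ does not depend on the data of $\A$. Given the secrets, the queries of $\B$ are thus obtained from $\pi$ by the same random map under $P$ and $P^l$.

Fix $l$. Condition on the secrets and on all multipliers whose law is the same in $P$ and $P^l$. By data processing, it suffices to bound the expected squared Hellinger distance between the two conditional laws of $\pi$.

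Under law (I), set the nonzero multipliers to zero one at a time. Their expected number is at most $mb/a$, and each change costs at most $\delta'$ in total variation. The claim follows from $h^2\le2\TV$.

Under law (II), condition also on which multipliers are nonzero. Agent $i\in\A$ has $b_i$ of them, where $b_i$ is binomial with parameters $b$ and $q$ in both experiments. Let their signs be independent with mean $t\in[0,\beta]$, and recall that $\beta\le1/2$. Let $P_t$ be the resulting law of $\pi$, and $\mathcal I(t)$ its Fisher information. Each $P_t(\pi)$ is a polynomial in $t$, either positive on $[0,\beta]$ or identically zero. Differentiating $\sqrt{P_t}$ gives
\begin{equation}\label{eq:fisher}
h(P_0,P_\beta)\le\frac12\int_0^\beta\sqrt{\mathcal I(t)}\,dt .
\end{equation}

Let $\zeta_i$ be the number of positive signs of agent $i$. The score of its signs is $\Gamma_i=2(\zeta_i-\E\zeta_i)/(1-t^2)$, and the score of $\pi$ is $\sum_i\E[\Gamma_i\mid\pi]$. By (\ref{eq:rect}), the signs of different agents are independent given $\pi$. For $i\ne i'$ it follows that $\E\big[\E[\Gamma_i\mid\pi]\,\E[\Gamma_{i'}\mid\pi]\big]=\E[\Gamma_i\Gamma_{i'}]=0$. Hence
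\[
\mathcal I(t)=\sum_{i\in\A}\mathcal I_i,\qquad\mathcal I_i=\E\big(\E[\Gamma_i\mid\pi]\big)^2 .
\]

Fix $i$ and write $\zeta=\zeta_i$. Let $W_\zeta$ be the law of $\pi$ given $\zeta$, and let $\zeta'$ be an independent copy of $\zeta$. Since $\E\Gamma_i=0$,
\[
P_t(\pi)\,\E[\Gamma_i\mid\pi]=\E\big[\Gamma_i\,(W_\zeta(\pi)-W_{\zeta'}(\pi))\big].
\]
Factor the difference as a difference of squares and apply the Cauchy--Schwarz inequality. Using $\E(\sqrt{W_\zeta(\pi)}+\sqrt{W_{\zeta'}(\pi)})^2\le4P_t(\pi)$ and summing over $\pi$, we obtain
\[
\mathcal I_i\le4\,\E\big[\Gamma_i^2\,h(W_\zeta,W_{\zeta'})^2\big].
\]

Given $\zeta$, the set of positive signs is a uniform subset of size $\zeta$. Two such subsets can be coupled so that they differ in $|\zeta-\zeta'|$ places. By (\ref{eq:deltap}) and the joint convexity of $h^2$,
\[
h(W_\zeta,W_{\zeta'})^2\le2\min\{1,\delta'|\zeta-\zeta'|\},
\]
and in case (c) also $h(W_\zeta,W_{\zeta'})^2\le\delta'^2|\zeta-\zeta'|^2$. The fourth moments of $\Gamma_i$ and of $\zeta-\zeta'$ are $O(b_i^2)$. Hence $\mathcal I_i\lesssim\min\{b_i,\delta'b_i^{3/2}\}$, and in case (c) also $\mathcal I_i\lesssim\delta'^2b_i^2$.

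Insert these bounds into (\ref{eq:fisher}), square, and average over the $b_i$. The lemma follows from
\[
\E b_i=qb,\qquad\E b_i^2\le qb(1+qb),\qquad\E b_i^{3/2}\le qb\sqrt{1+qb},\qquad\beta^2q=1/V .
\]
\hfill\qed

\end{document}
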